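# ON SELF-LEARNING UNDER A FADING AND DRIFTING MARKOV DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Tanaka [12] studied pattern classification from a dependent sequence of patterns, using stochastic approximation with a moving target in the manner of Dupač [5]. With a teacher, his algorithm approximates the Bayes decision function. Without one, it approximates only the mixture density of the patterns, and the modes of this density stand in for the categories. In his Examples 5.1 and 5.2 the categories form a Markov chain whose transition probabilities change with time and approach, like $n^{-\omega}$, those of an independent sequence.

The dependence is treated there as a disturbance. We ask whether it can replace the teacher. *How fast may the dependence fade, and how fast may its unknown form drift, if the Bayes rule itself is to be learned from unclassified patterns?*

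For a stationary chain with a nonsingular transition matrix, three consecutive patterns identify linearly independent category densities (Allman, Matias and Rhodes [3]; Gassiat, Cleynen and Robin [6]), and the number of categories can be estimated (Lehéricy [9]). Periodic chains were treated by Touron [13]. The closest work is that of Abraham, Gassiat and Naulet [1], [2]. They found minimax rates for stationary chains with two states, and showed in particular that a dependence of size $\delta$ requires about $\delta^{-4}$ patterns. This suggests the condition $\omega\le 1/4$, and in [1] similar results are expected for more states. We shall see that, in the presence of drift, two categories are not representative.

We write the transition probabilities as $q_j(1+n^{-\omega}B_n(i,j))$ with $\omega>0$. The unknown matrices $B_n$ are bounded, are nonsingular on the average in the sense of (A3) below, and satisfy $B_{n+1}-B_n=O(n^{-\beta})$ with $\beta>0$. The $s$ category densities $f_i$ are linearly independent and otherwise arbitrary. Under these assumptions we prove the following.

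| To be learned | Consistent learning is possible if and only if |
|---|---|
| the $q_if_i$, or the Bayes rule, for $s=2$ | $\omega\le \frac14$ |
| the $q_if_i$, or the Bayes rule, for $s\ge3$ | $\omega\le\min\{\frac14,\frac{1+2\beta}{8}\}$ |
| the number $s$ | $\omega\le\min\{\frac12,\frac{1+\beta}{4}\}$ |

Thus three categories are strictly harder than two exactly when $\beta<1/2$. The learners converge with probability one, also on the critical lines. They use $\omega$, but not $s$ or $\beta$. Beyond the thresholds, every choice of the $q_if_i$ can be confused with a different one. We determine the thresholds for consistency, and do not claim optimal rates of convergence.

The new exponent has the following heuristic explanation. Put $\delta=n^{-\omega}$. Neighbouring patterns have a covariance matrix $\delta G_n$, and three consecutive patterns have moments of the form $\delta^2G_nAG_n$. The categories are read from the fixed matrices $A$. With two categories this product keeps its sign and can simply be averaged. With three, its left and right factors can carry independent signs, each of which must be guessed from about $n^{\beta}$ nearby patterns. The information per pattern then falls from $\delta^4$ to $\delta^4\min(1,n^{\beta}\delta^2)^2$.

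Some of our tools are borrowed. Reduction to a symmetric third moment is standard in the method of moments [4]. Bumps with random signs, and exponents like the one in the last line of the table, come from Ingster's theory of nonparametric testing [7]. Products of several local estimates, and comparisons of two mixtures, were used for other functionals by Robins and his coauthors [10], [11].

Section 2 contains the lemmas and Section 3 the model. The learners are constructed in Section 4. The converse results and two examples are in Section 5.

## § 2. Preliminaries.

The pattern space $X$ carries a countably generated $\sigma$-field and a reference measure $\mu$, which we may take to be a probability measure. We fix successively finer partitions $\mathcal P_1,\mathcal P_2,\dots$ which generate the $\sigma$-field, where $\mathcal P_N$ has $N$ cells, some possibly empty. Histograms are set equal to zero on null cells. Two laws are *equivalent* if they have the same null sets.

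**LEMMA 1.** *Let $\xi_j$ be at most $2L$ complex random variables with mean zero and $|\xi_j|\le AL^{-1/2}$. Suppose that they can be divided into six classes, each consisting of independent variables. Then $\Lambda=\prod(1+\xi_j)$ satisfies $\|\Lambda\|_4\le C$, where $C$ depends only on $A$. If the $\xi_j$ are real and $|\xi_j|\le1/2$, then also $\|1/\Lambda\|_4\le C$.*

PROOF. Put $S=\sum\operatorname{Re}\xi_j$. From $|1+\xi|^2\le\exp(2\operatorname{Re}\xi+|\xi|^2)$ we get $|\Lambda|\le e^{S+A^2}$. In the real case $\log(1+\xi)\ge\xi-\xi^2$ gives $1/\Lambda\le e^{-S+2A^2}$. Hölder's inequality over the six classes, followed by Hoeffding's bound within each class, gives $Ee^{\pm4S}\le e^{96A^2}$. ∎

**LEMMA 2.** *Let $f_1,\dots,f_s$ be linearly independent densities, let $q$ be a positive probability vector, and let $p_i^N$ be the vector of probabilities which $f_i$ gives to the cells of $\mathcal P_N$. Then the $p_i^N$ are linearly independent for all $N$ from some $N_0$ on. Suppose that, along a sequence with $N\to\infty$, probability vectors $\hat q,\hat p_1,\dots,\hat p_s$ satisfy*

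$$\Big\|\sum_{i=1}^s\hat q_i\,\hat p_i^{\otimes3}-\sum_{i=1}^s q_i\,(p_i^N)^{\otimes3}\Big\|_{\ell^1}\to0. \tag{2.1}$$

*Then, after renumbering at each stage, the histograms with cell masses $\hat q_i\hat p_i$ converge to $q_if_i$ in $L^1(\mu)$.*

PROOF. By martingale convergence, the histogram with masses $p_i^N$ tends to $f_i$ in $L^1$. This gives $N_0$.

Coarsen the $\hat p_j$ to $\mathcal P_{N_0}$. Every subsequence has a further one along which these vectors converge to some $r_j$, and $\hat q$ converges to some $q'$. Then $\sum q_j'r_j^{\otimes3}=\sum q_i(p_i^{N_0})^{\otimes3}$. Summing over one index gives a matrix of rank $s$, so the $q'_j$ are positive and the $r_j$ are linearly independent.

Choose vectors $\phi_i$ with $\phi_i\cdot p_l^{N_0}=1_{\{i=l\}}$. Contraction with $\phi_i$ gives

$$\sum_jq_j'(\phi_i\cdot r_j)\,r_j^{\otimes2}=q_i(p_i^{N_0})^{\otimes2}.$$

By comparing ranks, exactly one coefficient on the left is nonzero. For that $j$ we have $r_j=p_i^{N_0}$ and $q_j'=q_i$. Renumber so that $j=i$.

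Now regard $\phi_i$ as a bounded function on the cells of $\mathcal P_N$, and contract (2.1) with it twice. This yields $\|\hat q_i\hat p_i-q_ip_i^N\|_{\ell^1}\to0$ along the subsequence, which suffices. ∎

**LEMMA 3.** *Consider two laws of a sequence with values in a finite set. Suppose that their conditional probabilities for the $n$-th term, given the earlier terms, are bounded below by a positive constant and differ by at most $\varepsilon_n$. If $\sum\varepsilon_n^2<\infty$, the laws are equivalent.*

PROOF. By the chain rule, the relative entropies of all initial segments are at most $C\sum\varepsilon_n^2$, in both directions. Both likelihood ratio martingales are therefore uniformly integrable. ∎

The last two lemmas are quoted from Kakutani [8] and Wedin [14]. The sign $+$ denotes the Moore–Penrose inverse.

**LEMMA 4.** *If $P_k$ and $P_k'$ are equivalent probability measures for each $k$, and $\sum_k\int(\sqrt{dP_k}-\sqrt{dP_k'})^2<\infty$, then $\prod P_k$ and $\prod P'_k$ are equivalent.*

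**LEMMA 5.** *For matrices of the same size and rank, $\|M_1^+-M_2^+\|\le2\|M_1^+\|\,\|M_2^+\|\,\|M_1-M_2\|$ in the operator norm.*

## § 3. The Model and the Bayes Decision Rule.

A *population* is a vector $g=(g_1,\dots,g_s)$ with $s\ge2$ and $g_i=q_if_i$, where $q$ is a positive probability vector and the $f_i$ are linearly independent densities. The categories $\theta^1,\theta^2,\dots$ form a Markov chain on $\{1,\dots,s\}$, with any initial law and with transition probabilities

$$Q_n(i,j)=P[\theta^{n+1}=j\mid\theta^n=i]=q_j\big(1+n^{-\omega}B_n(i,j)\big),\qquad\omega>0. \tag{3.1}$$

Given the categories, the patterns $x^n$ are independent with densities $f_{\theta^n}$. This is the model (5.24) of [12]. Only the patterns are observed.

Let $H$ be the space of functions $a$ on $\{1,\dots,s\}$ with $\sum q_ia(i)=0$, with the inner product $\langle a,b\rangle=\sum q_ia(i)b(i)$. Define an operator $K_n$ on $H$ by

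$$\langle a,K_nb\rangle=\sum_{i,j}q_iq_j\,a(i)B_n(i,j)b(j).$$

Write $\lambda(K)$ for the least singular value of $K$. The matrix $Q_n$ acts as $n^{-\omega}K_n$ on functions modulo constants, so it is nonsingular exactly when $\lambda(K_n)>0$.

For $\beta\ge0$, let $\mathcal M_s(\omega,\beta)$ be the class of models which satisfy

(A1) $B_n=O(1)$,

(A2) $B_{n+1}-B_n=O(n^{-\beta})$,

(A3) $\displaystyle\liminf_{n\to\infty}\frac1n\sum_{n\le k<2n}\lambda(K_k)>0$.

Let $\mathcal M_s^+(\omega,\beta)$ be the subclass in which also

(A4) each $K_n$ is self-adjoint and is either positive or negative semidefinite.

For $s=2$ the space $H$ is a line, so $\mathcal M_2^+=\mathcal M_2$. Condition (A3) allows $Q_n$ to be singular at some instants. The constructions for the $\beta$-dependent bounds in Section 5 use this freedom.

By (A1), the density $Q_n(\theta^n,j)f_j$ of the next outcome tends to $g_j$ in $L^1$, whatever the history. Hence even an observer who knows the model and all past categories can, in the limit, do no better than the *Bayes rule*, which assigns $x$ to a category maximizing $g_j(x)$.

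Without a teacher the names of the categories cannot be learned. We therefore measure the errors of an estimate $\hat g$ and of a rule $h:X\to\{1,\dots,s\}$ by

$$\Delta(\hat g,g)=\min_\nu\sum_i\int|\hat g_{\nu(i)}-g_i|\,d\mu,\qquad 
\mathcal E_g(h)=\min_\nu\int\big(\max_ig_i(x)-g_{\nu(h(x))}(x)\big)\,d\mu(x),$$

where $\nu$ runs over the permutations. We put $\Delta=\infty$ if $\hat g$ has the wrong number of components. If $h(x)$ maximizes $\hat g_i(x)$, then $\mathcal E_g(h)\le\Delta(\hat g,g)$. So a learner of the population also learns the Bayes rule.

## § 4. Pattern Classification by Self-Learning.

Throughout this section $\beta>0$ and (A1)–(A3) hold. Constants may depend on the model.

The algorithm has a parameter $\kappa$, which will satisfy

$$0\le\kappa\le\min(\beta,2\omega,1). \tag{4.1}$$

The $m$-th *epoch* is the set of instants $2^m\le n<2^{m+1}$. In this epoch put

$$\delta=2^{-m\omega},\qquad\varepsilon=m^{-1/4},\qquad L=\lceil2^{m\kappa}\varepsilon\rceil,\qquad N=\lceil\log(m+1)\rceil .$$

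Then $L\delta^2\le2$, and each of $\delta$, $L2^{-m\beta}$ and $L2^{-m}$ is $O(\varepsilon)$.

A *window* consists of 10 consecutive instants, and a *block* consists of four consecutive groups of $L$ windows. We cut the epoch into $b_m=\lfloor2^m/(40L)\rfloor$ blocks and discard the remainder.

For a window ending at $t+2$, and test functions $\phi,\chi,\psi:X\to[0,1]$, define

$$\begin{aligned}
U&=\chi(x^t),\\
V&=\chi(x^t)\,[\psi(x^{t+1})-\psi(x^{t+2})],\\
T&=[\phi(x^{t-1})-\phi(x^{t-2})]\,\chi(x^t)\,[\psi(x^{t+1})-\psi(x^{t+2})].
\end{aligned}$$

We say that these statistics have *orders* $0$, $1$ and $2$.

Take statistics $Z_1,\dots,Z_r$ of these kinds, with $r\le4$ and with orders $d_1,\dots,d_r$ of sum $d\le4$. In each block let $\bar Z_l$ be the average of $Z_l$ over the $l$-th group of windows, and put $Y=\delta^{-d}\bar Z_1\cdots\bar Z_r$. Let $Y_m$ be the average of $Y$ over the blocks of epoch $m$, an empty average being zero. The learner computes

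$$c_m=c_{m-1}+\frac1m\,(Y_m-c_{m-1}),\qquad c_0=0. \tag{4.2}$$

This is the recursion of [12], applied to products of local averages. At stage $m$ the test functions are the indicators $\varphi_1,\dots,\varphi_N$ of the cells of $\mathcal P_N$. When a new cell appears, its recursions are run on the stored patterns.

We now identify what $c_m$ estimates. Write $\bar\chi(i)=\int\chi f_i\,d\mu$, and let $\dot\chi\in H$ be $\bar\chi$ minus its mean under $q$. Define $D_\chi$ on $H$ by $\langle a,D_\chi b\rangle=\sum q_i\bar\chi(i)a(i)b(i)$. To $U$, $V$ and $T$ we attach, respectively, the functions

$$z(K)=\sum_iq_i\bar\chi(i),\qquad z(K)=\langle\dot\chi,K\dot\psi\rangle,\qquad z(K)=\langle\dot\phi,KD_\chi K\dot\psi\rangle. \tag{4.3}$$

To a block of epoch $m$ which starts at $n_0$ we attach the operator $K=(2^m/n_0)^\omega K_{n_0}$. For any function $F$ of $K$, let $[F]_m$ be obtained by averaging $F(K)$ over the blocks of each epoch, and then over the first $m$ epochs.

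**LEMMA 6.** *A statistic $Z$ of order $d$, in a block with operator $K$, satisfies $EZ=\delta^d(z(K)+O(\varepsilon))$, uniformly in the window and in the test functions.*

PROOF. Put $B=(2^m/n_0)^\omega B_{n_0}$ and $\bar B(j)=\sum_iq_iB(i,j)$. By (A1) and (A2), throughout the block,

$$Q_n(i,j)=q_j(1+\delta B(i,j))+O(\delta\varepsilon),\qquad (Q_nQ_{n+1})(i,j)=q_j(1+\delta\bar B(j))+O(\delta\varepsilon).$$

The second expression also gives the marginal laws of $\theta^{t-2},\theta^{t-1},\theta^t$. Using Bayes' formula for the second line below, we obtain

$$\begin{aligned}
P[\theta^{t+1}=j\mid\theta^t=i]-P[\theta^{t+2}=j\mid\theta^t=i]&=\delta q_j(B(i,j)-\bar B(j))+O(\delta\varepsilon),\\
P[\theta^{t-1}=j\mid\theta^t=i]-P[\theta^{t-2}=j\mid\theta^t=i]&=\delta q_j(B(j,i)-\bar B(i))+O(\delta\varepsilon).
\end{aligned}$$

The kernel $B(i,j)-\bar B(j)$ is centred in both variables and represents $K$. So, given $\theta^t=i$, the three factors of $T$ have means

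$$\delta(K^*\dot\phi)(i)+O(\delta\varepsilon),\qquad\bar\chi(i),\qquad\delta(K\dot\psi)(i)+O(\delta\varepsilon).$$

They are conditionally independent, and $P[\theta^t=i]=q_i+O(\delta)$. All three assertions follow. ∎

**LEMMA 7.** *Suppose that*

$$\frac{L}{2^m}\prod_{l=1}^r\Big(1+\frac1{L\delta^{2d_l}}\Big)=O(m^{1/2}). \tag{4.4}$$

*Then, with probability one, $c_m=[z_1\cdots z_r]_m+O(m^{-1/5})$, uniformly over all choices of the test functions among $\varphi_1,\dots,\varphi_N$.*

PROOF. By the *past* we mean all earlier categories and patterns. Each transition contracts total variation by a factor $O(\delta)$, and six transitions separate the past of a window from the patterns used in it. Hence

$$E[Z_l\mid\text{past of the window}]=EZ_l+O(\delta^6). \tag{4.5}$$

By Lemma 6, $\bar Z_l$ is therefore an average of $L$ bounded martingale differences plus a term $O(\delta^{d_l})$. Thus

$$E[\bar Z_l^2\mid\text{past of the group}]\le C(\delta^{2d_l}+L^{-1}). \tag{4.6}$$

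Now condition on the groups of a block from the last to the first. Since $|\bar Z_l|\le1$ and $d\le4$, (4.5) gives

$$E[Y\mid\text{past of the block}]=\delta^{-d}\Big(\prod_lE\bar Z_l+O(\delta^6)\Big)=\prod_lz_l(K)+O(\varepsilon).$$

In the same way (4.6) gives $EY^2\le C\prod_l(1+L^{-1}\delta^{-2d_l})$.

Let $S_m$ be the sum, over the first $m$ epochs, of the block averages of $Y-E[Y\mid\text{past of the block}]$. Then

$$c_m=[z_1\cdots z_r]_m+S_m/m+O(m^{-1/4}).$$

The sequence $S_m$ is a martingale. The terms from different blocks are orthogonal, so (4.4) gives $ES_m^2=O(m^{3/2})$. By Doob's inequality,

$$P\Big[\max_{m\le2^k}|S_m|>2^{4k/5}\Big]=O(2^{-k/10}).$$

None of these constants depends on the test functions. At most eight test functions occur in a product, and $O(k^2)$ cells occur up to stage $2^k$. Since $\sum k^{16}2^{-k/10}<\infty$, the Borel–Cantelli lemma completes the proof. ∎

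We need three further remarks.

First, $\lambda(K_n)$ varies by $O(\varepsilon)$ within a block, and the blocks cover all but a fraction $O(\varepsilon)$ of the epoch. By (A3) and Hölder's inequality there is thus $c>0$ such that, for large $m$,

$$[\lambda^2]_m\ge c,\qquad[\lambda^4]_m\ge c. \tag{4.7}$$

Secondly, define $\Phi:\mathbb R^N\to H$ by $\Phi v=\sum v_j\dot\varphi_j$, and write $p_i=p_i^N$. Then $\Phi^*a=\sum q_ia(i)p_i$. The $\ell^1$ norm of this vector does not decrease with $N$, and by Lemma 2 it is a norm on $H$ when $N=N_0$. So, for large $m$,

$$cN^{-1/2}\|a\|\le\|\Phi^*a\|\le N^{1/2}\|a\|\qquad(a\in H). \tag{4.8}$$

In particular $\Phi\Phi^+$ is the identity of $H$.

Thirdly, call a quantity *negligible* if it is almost surely $O(m^{-1/5}N^C)$ for some $C$. All our arrays have size polynomial in $N$, so the choice among the usual norms does not matter here. For a matrix $\hat M$, let $\hat M^\dagger$ be its Moore–Penrose inverse after the singular values below $m^{-1/10}$ have been replaced by zero. Weyl's inequality for singular values and Lemma 5 give:

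(4.9) *If $\hat M-M$ is negligible and $\|M^+\|=O(N^C)$, then $\hat M^\dagger$ eventually has the rank of $M$, and $\hat M^\dagger-M^+$ is negligible.*

**THEOREM 4.1.** *Let $0<\omega\le1/4$. In each of the following cases there is a learner $\hat g^{(n)}=\hat g^{(n)}(x^1,\dots,x^n)$, depending only on $\omega$, such that $\Delta(\hat g^{(n)},g)\to0$ with probability one:*

(a) *for every model in $\mathcal M_s(\omega,\beta)$, where $s\ge2$, $\beta>0$ and $\omega\le(1+2\beta)/8$;*

(b) *for every model in $\mathcal M_s^+(\omega,\beta)$, where $s\ge2$ and $\beta>0$.*

PROOF. *Choice of the statistics.* In case (a) take $\kappa=\max(0,4\omega-\frac12)$, which satisfies (4.1). Use the products of types $U$, $TVV$ and $VVVV$. For $U$ the left side of (4.4) is bounded. For the other two, since $L\delta^2\le2$, it is at most

$$\frac{C}{2^mL^2\delta^8}\le Cm^{1/2}\,2^{-m(1+2\kappa-8\omega)}\le Cm^{1/2}.$$

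In case (b) take $\kappa=0$, so that $L=1$, and use the types $U$, $T$ and $VV$. The left side of (4.4) is then at most $C2^{-m}\delta^{-4}\le C$. So Lemma 7 applies in both cases.

*A linear equation.* Write $D_j=D_{\varphi_j}$. By (4.3), the functions attached to $V$ and $T$ are the entries of the $N\times N$ matrices

$$G=\Phi^*K\Phi,\qquad T_j=\Phi^*KD_jK\Phi .$$

They are related by

$$T_j=GA_jG,\qquad A_j=\Phi^+D_j(\Phi^+)^*, \tag{4.10}$$

where $A_j$ does not depend on $K$.

Put $J=G\otimes G$ in case (a), and $J=1$ in case (b). Define a linear map $\mathcal R$ on $N\times N$ matrices, and arrays $t_j$, by

$$\mathcal RW=[(GWG)\otimes J]_m,\qquad t_j=[T_j\otimes J]_m .$$

Then $\mathcal RA_j=t_j$. Lemma 7 provides estimates $\hat{\mathcal R}$, $\hat t_j$ and $\hat p$ of $\mathcal R$, $t_j$ and $p=\sum q_ip_i$, all with negligible errors.

*The equation is well conditioned.* We use Hilbert–Schmidt norms. Let $\mathcal W$ be the orthogonal complement of the kernel of $W\mapsto\Phi W\Phi^*$. It contains each $A_j$, and $\mathcal R$ vanishes on $\mathcal W^\perp$. Let $W\in\mathcal W$ and $D=\Phi W\Phi^*$. By (4.8),

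$$\|D\|\ge cN^{-1}\|W\|,\qquad\|\Phi^*D'\Phi\|\ge cN^{-1}\|D'\|\quad\text{for every operator }D'\text{ on }H.$$

In case (a) it follows that $\|GWG\|\ge cN^{-2}\lambda(K)^2\|W\|$. By (4.7) and the Cauchy–Schwarz inequality,

$$cN^{-4}\|W\|^2\le\big[\|GWG\|^2\big]_m=\sum_{i,j,k,l}\big[(GWG)_{il}G_{ij}G_{kl}\big]_mW_{jk}\le N\,\|\mathcal RW\|\,\|W\|.$$

In case (b), writing $D$ in an eigenbasis of $K$ and using (A4) gives $\operatorname{tr}(D^*KDK)\ge\lambda(K)^2\|D\|^2$. Hence $\|[KDK]_m\|\ge c\|D\|$, and $\|\mathcal RW\|\ge cN^{-2}\|W\|$.

In both cases, therefore, $\|\mathcal R^+\|=O(N^5)$ and $A_j=\mathcal R^+t_j$. By (4.9), $\hat A_j=\hat{\mathcal R}^\dagger\hat t_j$ has negligible error.

*Recovery of the population.* Put $\Sigma=\Phi^*\Phi$. Since $\sum_jD_j$ is the identity, $\sum_jA_j=\Sigma^+$. By (4.8) and (4.9), $\hat\Sigma=(\sum_j\hat A_j)^\dagger$ estimates $\Sigma$ with negligible error, and $\hat s=1+\operatorname{rank}\hat\Sigma$ eventually equals $s$.

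With $u_i=p_i-p$ we have

$$\Sigma=\sum_iq_iu_iu_i^{\mathsf T},\qquad\Sigma A_j\Sigma=\Phi^*D_j\Phi=\sum_iq_ip_i(j)\,u_iu_i^{\mathsf T}.$$

If $\Sigma_j$ is the $j$-th column of $\Sigma$, it follows that

$$\sum_iq_ip_i(j)\,p_ip_i^{\mathsf T}=\Sigma A_j\Sigma+\Sigma_jp^{\mathsf T}+p\,\Sigma_j^{\mathsf T}+p(j)\,pp^{\mathsf T}. \tag{4.11}$$

Substituting the estimates on the right, we estimate $\sum q_ip_i^{\otimes3}$ with negligible error. Choose probability vectors $\hat q,\hat p_1,\dots,\hat p_{\hat s}$ for which $\sum\hat q_i\hat p_i^{\otimes3}$ is nearest to this estimate in $\ell^1$, taking the lexicographically first minimizer. Then (2.1) holds almost surely.

Let $\hat g^{(n)}$ consist of the histograms with masses $\hat q_i\hat p_i$, computed at the last stage completed by time $n$. Lemma 2 finishes the proof. ∎

**THEOREM 4.2.** *Let $0<\omega\le1/2$. There is an estimate of $s$, depending only on $\omega$, which with probability one is eventually correct for every model in $\mathcal M_s(\omega,\beta)$, where $s\ge2$, $\beta>0$ and $\omega\le(1+\beta)/4$.*

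PROOF. Take $\kappa=\max(0,4\omega-1)$, which satisfies (4.1). For the type $VV$, the left side of (4.4) is at most $C(2^mL\delta^4)^{-1}\le Cm^{1/4}$. Lemma 7 therefore gives an estimate $\hat M$, with negligible error, of

$$M=[GG^*]_m=\Phi^*[K\Phi\Phi^*K^*]_m\Phi .$$

By (4.7) and (4.8), $M$ has rank $s-1$ and its nonzero eigenvalues are at least $cN^{-2}$. By (4.9), $1+\operatorname{rank}\hat M^\dagger$ is the required estimate. ∎

## § 5. The Limits of Self-Learning.

A *mixture* of models will mean the law of the whole sequence $x^1,x^2,\dots$, averaged over independent fair signs on which the transition matrices depend. Every choice of the signs is required to give a model of the stated class with the stated population. A single model counts as a mixture.

**THEOREM 5.1.** *Let $g$ be any population with $s$ categories, let $0<\alpha<1$, and put*

$$g'=(g_1+(1-\alpha)g_2,\ \alpha g_2,\ g_3,\dots,g_s).$$

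*There are two equivalent mixtures, with populations $g$ and $g'$,*

(a) *of models in $\mathcal M_s^+(\omega,\beta)$, if $s\ge2$, $\beta\ge0$ and $\omega>1/4$;*

(b) *of models in $\mathcal M_s(\omega,\beta)$, if $s\ge3$, $\beta>0$ and $(1+2\beta)/8<\omega\le1/4$.*

PROOF. *Reduction to a finite alphabet.* We generate a pattern in two steps: the category $\theta$ produces a symbol $y\in\{1,\dots,s\}$, and then $x$ is drawn from $f_y$.

For $g$ take $y=\theta$. For $g'$, whose weights we call $q_i'$, category 1 produces the symbols 1 and 2 with probabilities $q_1/q'_1$ and $(1-\alpha)q_2/q'_1$, and every other category produces its own symbol. The second step is the same for both populations. It is therefore enough to obtain equivalent laws for the symbols.

Let $E_0$ and $E_0'$ refer to independent categories with laws $q$ and $q'$. Under both, the symbols are independent with law $q$. Define two functions of the category, vanishing outside $\{1,2\}$, by

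$$a(1)=q_2,\quad a(2)=-q_1;\qquad a'(1)=q_2,\quad a'(2)=-q'_1/\alpha .$$

They are centred under $q$ and $q'$ respectively, and

$$E_0[a(\theta)\mid y]=E_0'[a'(\theta)\mid y]=a(y). \tag{5.1}$$

Call a function *coarse* if it takes the same value at 1 and 2. A coarse function has the same value at a category as at its symbol. Let $e_1,\dots,e_{s-2}$ be an orthonormal basis of the centred coarse functions. Together with $a$ they form an orthogonal basis of $H$, and together with $a'$ one of the corresponding space for $q'$.

We describe the chains for $g$, with initial law $q$. Those for $g'$ are obtained by replacing $q,a$ by $q',a'$. The constant $\eta\in(0,1)$ below is the same for both, and is so small that every transition probability is at least half of its limit.

*Case (a).* Take

$$B_n(i,j)=\eta\Big(a(i)a(j)+\sum_le_l(i)e_l(j)\Big).$$

Then $K_n$ is constant and positive definite, so (A1)–(A4) hold.

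For $g$, the symbols form a Markov chain with matrices $Q_n$. For $g'$, the law of $\theta^n$ given $y^1,\dots,y^{n-1}$ is $q'+O(n^{-\omega})$. By Bayes' formula and (5.1), the mean of $a'(\theta^n)$ given $y^1,\dots,y^n$ is $a(y^n)+O(n^{-\omega})$. Using (5.1) once more, for the next symbol, we get

$$P'[y^{n+1}=j\mid y^1,\dots,y^n]=Q_n(y^n,j)+O(n^{-2\omega}).$$

Both conditional probabilities are at least $q_j/2$. Since $\sum n^{-4\omega}<\infty$, Lemma 3 applies.

*Case (b): the chains.* Here $\beta<4\omega-\frac12\le2\omega$, and in particular $\beta<1$. Put $n_1=1$, $L_k=\lceil n_k^\beta\rceil$ and $n_{k+1}=n_k+L_k$. On the interval $I_k=[n_k,n_{k+1})$ define

$$v_n=\sin\frac{\pi(n_{k+1}-1-n)}{L_k},\qquad\rho_n=\eta\,n^{-\omega}v_n, \tag{5.2}$$

and put $\rho_0=0$. Write $b=e_1$ and $\Gamma(i,j)=\sum_{l\ge2}e_l(i)e_l(j)$. With independent fair signs $\sigma_k,\tau_k$, let

$$Q_n(i,j)=q_j\big(1+\sigma_k\rho_na(i)b(j)\big)\big(1+\tau_k\rho_nb(i)a(j)\big)\big(1+\rho_n\Gamma(i,j)\big),\qquad n\in I_k. \tag{5.3}$$

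The rows sum to one. Indeed, the middle factor drops out of the sum over $j$ because $a$ is orthogonal to all coarse functions, and the functions $1$, $b$, $\Gamma(i,\cdot)$ are mutually orthogonal.

Expanding (5.3), we find

$$B_n=\eta v_nF_1+\eta^2v_n^2n^{-\omega}F_2+\eta^3v_n^3n^{-2\omega}F_3,\qquad F_1=\sigma_k\,a\otimes b+\tau_k\,b\otimes a+\Gamma,$$

where the matrices $F_l$ depend only on the two signs. So (A1) holds. The increments of $v_n$ are $O(n^{-\beta})$, and $v_n=0$ just before the signs change, so (A2) holds. Finally, $F_1$ is invertible on $H$, and the average of $v_l$ over $n\le l<2n$ tends to $2/\pi$. This gives (A3).

*Case (b): the likelihood.* Since $\rho_n=0$ at the last instant of each interval, the chain starts afresh on the next one. Both mixtures are thus product measures over the intervals $I_k$, with positive factors.

Fix a large $k$, and write $L=L_k$ and $b_n=b(y^n)$. For given signs, the likelihood ratio of the symbols in $I_k$, against independent symbols, is obtained by multiplying the last three factors of (5.3) along the path and taking the conditional expectation given the symbols, under $E_0$ or $E'_0$. Given the symbols, the categories are then independent. The only factors in which $\theta^n$ is not determined by the symbols are

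$$1+\sigma\rho_nb_{n+1}a(\theta^n)\qquad\text{and}\qquad1+\tau\rho_{n-1}b_{n-1}a(\theta^n),$$

with $a'$ in place of $a$ for $g'$. By (5.1), the likelihood ratios for $g$ and $g'$ are therefore the values at $z=0$ and $z=1$ of

$$\begin{aligned}
\Lambda(\sigma,\tau,z)=\prod_{n\in I_k}\big(1+\rho_n\Gamma(y^n,y^{n+1})\big)\Big(1&+(\sigma\rho_nb_{n+1}+\tau\rho_{n-1}b_{n-1})\,a(y^n)\\
&+\sigma\tau\,\rho_{n-1}\rho_n\,b_{n-1}b_{n+1}\,w_z(y^n)\Big),
\end{aligned}\tag{5.4}$$

where $w_z(y)=(1-z)a(y)^2+zE_0'[a'(\theta)^2\mid y]$. Symbols outside $I_k$ occur only with coefficient zero.

Regard (5.4) as a polynomial $\sum\Lambda_{ijl}\sigma^i\tau^jz^l$ in three complex variables. Put $R=n_k^\omega L^{-1/2}$. Both $R$ and $L$ tend to infinity with $k$, because $0<\beta<2\omega$.

On the polydisc $|\sigma|,|\tau|\le R$, $|z|\le L^{1/2}$, each of the $2L$ factors has the form $1+\xi$ with $E_0\xi=0$ and $|\xi|\le CL^{-1/2}$. Factors of the same kind, with the same $n$ modulo 3, are independent under $E_0$. Lemma 1 gives $\|\Lambda\|_4\le C$ on the polydisc. Cauchy's formula and Minkowski's inequality then give

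$$\|\Lambda_{ijl}\|_4\le CR^{-i-j}L^{-l/2}. \tag{5.5}$$

Let $\bar\Lambda_z$ be the average of $\Lambda$ over $\sigma,\tau=\pm1$. Only terms with $i$ and $j$ even survive this averaging. Moreover, $z$ occurs in (5.4) only together with $\sigma\tau$. So every surviving term with $l\ge1$ has $i\ge2$ and $j\ge2$, and (5.5) yields

$$\|\bar\Lambda_1-\bar\Lambda_0\|_4\le CR^{-4}L^{-1/2}.$$

Since $\bar\Lambda_0\ge\frac14\Lambda(1,1,0)$, Lemma 1 also gives $\|1/\bar\Lambda_0\|_2\le C$. Hence

$$E_0\Big(\sqrt{\bar\Lambda_1}-\sqrt{\bar\Lambda_0}\Big)^2\le E_0\frac{(\bar\Lambda_1-\bar\Lambda_0)^2}{\bar\Lambda_0}\le CR^{-8}L^{-1}=CL_k^3\,n_k^{-8\omega}.$$

The sum of these bounds over $k$ is at most $C\sum_nn^{2\beta-8\omega}$, which is finite because $8\omega>1+2\beta$. Lemma 4 completes the proof. ∎

**COROLLARY.** *In either case of Theorem 5.1, no learner has $\Delta\to0$ in probability for all models of the class with population $g$ or $g'$. Suppose further that $S_i=\{g_i>\max_{j\ne i}g_j\}$ has positive measure for $i=1,2$, and that $\alpha$ is small enough. Then no sequence of rules computed from the patterns has $\mathcal E\to0$ in probability for all these models.*

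PROOF. Convergence in probability for every choice of the signs implies, by dominated convergence, the same under the mixture. Along a subsequence the convergence is then almost sure under both mixtures. As these are equivalent, there is a sequence of patterns along which the errors for $g$ and for $g'$ both tend to zero.

For $\Delta$ this is impossible, since by linear independence $g'$ is not a permutation of $g$.

For $\mathcal E$, take $\alpha<1/2$ so small that $S_2'=\{(1-\alpha)g_2>\max_{j\ne2}g_j\}$ has positive measure. The Bayes rule for $g$ gives different names to $S_1$ and $S'_2$. The Bayes rule for $g'$ gives them the same name, since $g_1'$ is the strict maximum on both. A sequence of rules with $\mathcal E\to0$ converges in measure, up to renaming, to the Bayes rule wherever the maximum is strict. It cannot do so for both populations. ∎

**THEOREM 5.2.** *Suppose that $\beta=0$, or that $\omega>\min\{1/2,(1+\beta)/4\}$. For every population $g$ there is a mixture of models in $\mathcal M_s^+(\omega,\beta)$, with population $g$, which is equivalent to the law of independent patterns with density $\sum g_i$. Consequently, for $s\ge3$, no estimate of the number of categories is consistent for all such models with the two populations $g$ and $(g_1+g_2,g_3,\dots,g_s)$.*

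PROOF. Put $\Gamma_0(i,j)=1_{\{i=j\}}/q_j-1$, which represents the identity of $H$. Start from the law $q$ and take, with $\eta$ small,

$$Q_n(i,j)=q_j\big(1+\sigma(n)\,\eta\,n^{-\omega}v_n\,\Gamma_0(i,j)\big),\qquad\sigma(n)=\pm1 .$$

It suffices to make the law of the categories equivalent to that of an independent sequence with law $q$.

If $\beta=0$, take $v_n=1$ and independent signs $\sigma(n)$. Under the mixture the categories are then exactly independent.

If $\omega>1/2$, take $v_n=\sigma(n)=1$ and apply Lemma 3.

In the remaining case $0<\beta<4\omega-1\le2\omega\le1$. Take $v_n$ from (5.2), with one independent sign for each interval $I_k$. Conditions (A1)–(A4) are verified as before. The likelihood ratio on $I_k$ is

$$\Lambda(\sigma)=\prod_{n\in I_k}\big(1+\sigma\rho_n\Gamma_0(\theta^n,\theta^{n+1})\big),$$

and Lemma 1 gives $\|\Lambda(\sigma)\|_4\le C$ for complex $|\sigma|\le R=n_k^\omega L_k^{-1/2}$. The constant term is 1, and averaging over the sign removes the linear term. Cauchy's formula therefore gives $\|\bar\Lambda-1\|_4\le CR^{-2}$ for large $k$. Hence

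$$\sum_kE_0\big(\sqrt{\bar\Lambda}-1\big)^2\le C\sum_kL_k^2n_k^{-4\omega}\le C\sum_nn^{\beta-4\omega}<\infty,$$

and Lemma 4 applies.

The two populations in the last assertion have the same sum, so their mixtures are equivalent. The argument of the Corollary completes the proof. ∎

Theorem 4.1 and the Corollary prove the first two lines of the table in Section 1. Theorems 4.2 and 5.2 prove the third, provided that $X$ carries three linearly independent densities, without which there is nothing to count. The case $\beta=0$ of Theorem 5.2, applied to $g$ and $g'$, shows that without a restriction on the drift learning fails for every $\omega>0$.

**EXAMPLE 5.1.** Consider Examples 5.1 and 5.2 of [12], with positive $q_i$. Their hypotheses imply

$$\sum_n\sum_jE\big(Q_n(\theta^n,j)-q_j\big)^2<\infty.$$

The entropy argument of Lemma 3 then shows that the law of the patterns is absolutely continuous with respect to that of independent patterns with density $\sum g_i$. In those examples no test can consistently detect the dependence, so the mixture density was the appropriate target.

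**EXAMPLE 5.2.** Let $\omega=1/5$. Two categories can be learned for every $\beta>0$, and the number of categories can be found for every $\beta>0$. With three or more categories, the Bayes rule can be learned throughout $\mathcal M_s(1/5,\beta)$ if and only if $\beta\ge3/10$.
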